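\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\IF}{\mathsf{S}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{\mathsf{Var}}

\title{A short proof of efficiency for causal mediation with
  time-varying mediators, treatments, and confounders}
\author{Claude}
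\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Interventional effects make mediation analysis possible when
  treatment affects the confounders of the mediator and the outcome.
  D\'iaz, Williams, and Rudolph identified these effects in a general
  longitudinal study, found their efficient influence function, and
  showed that a sequential regression estimator is asymptotically
  Gaussian and efficient. We give a short, self-contained proof of
  the last result, and of the two on which it rests. The proof
  compares the estimated and true pseudo-outcomes at a single step.
  Their difference is a sum of three terms. Its norm controls the
  random error of the estimator, and its conditional mean controls
  the bias. No von Mises expansion is needed, and no product of
  estimated weights appears. The rate conditions and the conclusion
  are those of the original theorem. We spell out the regularity
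  conditions that the original statements leave implicit, and show by
  example that the statements are false without them.
\end{abstract}

\section{Introduction}

Mediation analysis asks how much of a treatment effect passes through
a given intermediate variable. In longitudinal studies, treatment
usually affects later confounders, and natural direct and indirect
effects are then not identified. \citet{VT17} therefore studied
\textit{interventional} effects, in which the mediator is drawn at
random from one of its counterfactual distributions. \citet{DWR22},
henceforth DWR, allowed confounders both before and after the
mediator. Their main result (Theorem~3; all numbering refers to the
March 2022 preprint) is the efficiency of a sequential regression
estimator. It builds on an identification formula (Theorem~1) and on
the efficient influence function, or EIF (Theorem~2).

The difficulty in Theorem~3 lies in its rate conditions. Each fitted
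regression $\hat\Q$ is compared with $\check\Q$, the conditional mean
of the \textit{estimated} pseudo-outcome to which it was fitted. No
rate is assumed for its distance to the true regression $\Q$, and the
error $\hat\Q-\check\Q$ is paired only with the weight error at the
same step.

Several arguments deal with this difficulty. DWR appeal to Theorem~4
of \citet{DWHS23}, which follows the approach of
\citet[\S4]{Luedtke17}. That approach first establishes a conditional
von Mises expansion at every time point. Its remainder is a sum over
all later times, involving products of estimated weights and the
errors $\hat\Q-\Q$. A further induction trades these errors for
$\hat\Q-\check\Q$, and the empirical process term needs an argument of
its own. Recent extensions start from the same kind of expansion
\citep{DWMR26}. \citet[\S5.2]{RRB17} derive several equivalent exact
formulas for the bias, one of them in terms of the errors of the
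individual regressions. They handle the empirical process term by
assuming that the fits converge to the truth. Closest to our
calculation is a one-step recursion for the conditional bias given by
\citet[Appendix~A.5]{Ran26}, who use it to prove sequential
robustness. It is written in terms of $\hat\Q-\Q$, so it does not by
itself match the rate conditions of DWR.

In this paper we replace these stages by one pointwise identity,
equation~\eqref{eq:key}. The resulting proof (i) works with
$\hat\Q-\check\Q$ from the start, so there is no expansion to derive
and no remainder to convert; (ii) obtains the bias and the $L_2$
convergence of the estimated EIF from the same identity, in one
induction; and (iii) uses only elementary properties of conditional
expectation and the central limit theorem. Our contribution is this
shorter route. The bias bound itself is known from the work above. We
also borrow the recursive form of doubly robust pseudo-outcomes
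\citep[e.g.,][]{JiangLi16} and the usual conditioning argument for
cross-fitting \citep[e.g.,][]{Chern18}. Our proofs of Theorems~1
and~2 apply two classical ideas: the weighted form of the g-formula
(\citealp{Robins86}; see \citealp[\S3.1]{RRB17}), and the augmentation
of a weighted outcome \citep{RRZ94}.

We treat identification in \S\ref{sec:notation}, the key identity and
the EIF in \S\ref{sec:eff}, and the estimator in \S\ref{sec:est}. The
examples in \S\ref{sec:ex} explain our reading of the hypotheses of
DWR. Complete proofs are in the supplementary materials that follow
the references.

\section{Notation and identification of interventional
  effects}\label{sec:notation}

We observe $n$ independent copies of
$X=(L_1,A_1,Z_1,M_1,\ldots,L_\tau,A_\tau,Z_\tau,M_\tau,L_{\tau+1})$,
which has law $\P$ and density $\p$ with respect to a product measure
$\nu$. The model for $\P$ is non-parametric. The treatments $A_t$ and
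mediators $M_t$ take finitely many values, the covariates $L_t$ and
$Z_t$ are arbitrary, and $Y=L_{\tau+1}$ is the outcome. Write
$\bar M_t=(M_1,\ldots,M_t)$, $\underline M_t=(M_t,\ldots,M_\tau)$ and
$\bar M=\bar M_\tau$, and likewise for other variables. The histories
$H_{L,t},H_{A,t},H_{Z,t},H_{M,t}$ consist of everything that precedes
$L_t,A_t,Z_t,M_t$ in $X$. The conditional mass functions of $A_t$ and
$M_t$ given their histories are $\g_{A,t}$ and $\g_{M,t}$. We write
$\P f=\int f\dd\P$, $\P_n$ for the empirical distribution, and
$\|\cdot\|$ and $\|\cdot\|_1$ for the $L_2(\P)$ and $L_1(\P)$ norms.
Fitted functions are held fixed in norms and in expectations over $X$.

The counterfactuals $Y(\bar a,\bar m)$ and $\bar M(\bar a)$ come from
a structural equation model. We use only their consistency:
$Y(\bar a,\bar m)=Y$ on $\{\bar A=\bar a,\bar M=\bar m\}$, and
$\bar M_t(\bar a)=\bar M_t$ on $\{\bar A_t=\bar a_t\}$. Fix two
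regimes $\bar a'$ and $\bar a^\star$. Let $\bar J$ have the law of
$\bar M(\bar a^\star)$ and be independent of all other variables. The
interventional direct and indirect effects are differences of
parameters of the form
\[\theta=\E[Y(\bar a',\bar J)],\]
where $Y(\bar a',\bar J)$ is assumed integrable.

\begin{assumption}[Exchangeability]\label{ass:ex}
  For all $t$ and $\bar m$:
  \begin{enumerate}[(i)]
  \item $A_t\indep Y(\bar a',\bar m)\mid H_{A,t}$ on
    $\{\bar A_{t-1}=\bar a'_{t-1}\}$;
  \item $M_t\indep Y(\bar a',\bar m)\mid H_{M,t}$ on
    $\{\bar A_t=\bar a'_t\}$;
  \item $A_t\indep \underline M_t(\bar a^\star)\mid H_{A,t}$ on
    $\{\bar A_{t-1}=\bar a^\star_{t-1}\}$.
  \end{enumerate}
\end{assumption}

\begin{assumption}[Positivity]\label{ass:pos}
  For all $t$, almost surely:
  \begin{enumerate}[(i)]
  \item $\g_{A,t}(a_t\mid H_{A,t})>0$ on
    $\{\bar A_{t-1}=\bar a_{t-1}\}$, for
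    $\bar a\in\{\bar a',\bar a^\star\}$;
  \item $\g_{M,t}(m_t\mid H_{M,t})>0$ on
    $\{\bar A_t=\bar a'_t,\bar M_{t-1}=\bar m_{t-1}\}$, for each
    $\bar m$ such that $\P(\bar A=\bar a^\star,\bar M=\bar m)>0$.
  \end{enumerate}
\end{assumption}

These are the assumptions of DWR, with one clarification. Their
printed mediator positivity condition covers only values $m_t$ that
can occur under $\bar a^\star$ at \textit{almost every} history.
Read literally, it does not identify $\theta$ (Example~\ref{ex:pos}).
Condition \ref{ass:pos}(ii) covers each mediator path that can occur
under $\bar a^\star$. This agrees with their stated aim of excluding
deterministic assignment, and it keeps the formula below from
conditioning on impossible events.

\begin{theorem}[Identification]\label{theo:iden}
  Define
  \begin{align*}
    \varphi(\bar m)&=\int l_{\tau+1}\,\p(l_1)\prod_{t=1}^\tau
      \p(l_{t+1}\mid h'_{L,t+1})\,\p(z_t\mid h'_{Z,t})
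      \dd\nu(\bar l_{\tau+1},\bar z),\\
    \lambda(\bar m)&=\int\p(l_1)\prod_{t=1}^\tau
      \p(l_{t+1},m_t,z_t\mid h^\star_{Z,t})
      \dd\nu(\bar l_{\tau+1},\bar z),
  \end{align*}
  where the histories $h'$ and $h^\star$ have treatments $\bar a'$ and
  $\bar a^\star$, respectively, and mediators $\bar m$. Under
  \ref{ass:ex} and \ref{ass:pos},
  $\theta=\sum_{\bar m}\varphi(\bar m)\lambda(\bar m)$.
\end{theorem}

In sums involving $\varphi$, terms with $\lambda(\bar m)=0$ are
omitted. From now on $\theta$ denotes this functional of $\P$, with
the integrals assumed absolutely convergent, and \ref{ass:ex} is no
longer needed.

\section{Efficiency theory}\label{sec:eff}

Fix $\bar m$. The weights are
\[\G'_{A,t}=\frac{\one\{A_t=a'_t\}}{\g_{A,t}(a'_t\mid H_{A,t})},\qquad
  \G^\star_{A,t}=\frac{\one\{A_t=a^\star_t\}}
  {\g_{A,t}(a^\star_t\mid H_{A,t})},\qquad
  \G_{M,t}=\frac{\one\{M_t=m_t\}}{\g_{M,t}(m_t\mid H_{M,t})}.\]
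Start from $\Q_{Z,\tau+1}=\D_{Z,\tau+1}=Y$ and
$\Q_{M,\tau+1}=\D_{M,\tau+1}=1$. The sequential regressions
\citep{Bang05} are
\begin{equation}\label{eq:Q}
  \begin{aligned}
    \Q_{L,t}&=\E[\Q_{Z,t+1}\mid M_t=m_t,H_{M,t}],\\
    \Q_{Z,t}&=\E[\Q_{L,t}\mid A_t=a'_t,H_{A,t}],\\
    \Q_{M,t}&=\E[\one\{M_t=m_t\}\Q_{M,t+1}\mid A_t=a^\star_t,H_{A,t}],
  \end{aligned}
\end{equation}
and the pseudo-outcomes are
\begin{equation}\label{eq:D}
  \begin{aligned}
    \D_{L,t}&=\Q_{L,t}+\G_{M,t}(\D_{Z,t+1}-\Q_{L,t}),\\
    \D_{Z,t}&=\Q_{Z,t}+\G'_{A,t}(\D_{L,t}-\Q_{Z,t}),\\
    \D_{M,t}&=\Q_{M,t}+\G^\star_{A,t}(\one\{M_t=m_t\}\D_{M,t+1}-\Q_{M,t}).
  \end{aligned}
\end{equation}
Unrolling \eqref{eq:D} gives equations (5)--(7) of DWR. A weight or
regression is set to zero at histories where the assigned value has
probability zero.

The three recursions have a common form. Table~\ref{tab:chain}
arranges them in two \textit{chains} of steps $k=1,\ldots,K$. The
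outcome chain has $K=2\tau$, response $U=Y$ and target
$\psi=\varphi(\bar m)$. The mediator chain has $K=\tau$,
$U=\one\{\bar M=\bar m\}$ and $\psi=\lambda(\bar m)$. DWR use the same
relabeling. The indicator $I_k$ records that a unit has followed the
intervention through step $k$, and $I_0=1$.

\begin{table}[ht]
  \centering\footnotesize
  \begin{tabular}{llllll}
    \toprule
    Chain & $k$ & $H_k$ & $I_k$ & $\G_k$ & $(\Q_k,\D_k)$\\
    \midrule
    Outcome & $2t-1$ & $H_{A,t}$ & $I_{k-1}\one\{A_t=a'_t\}$
      & $I_{k-1}\G'_{A,t}$ & $I_{k-1}(\Q_{Z,t},\D_{Z,t})$\\
    & $2t$ & $H_{M,t}$ & $I_{k-1}\one\{M_t=m_t\}$
      & $I_{k-1}\G_{M,t}$ & $I_{k-1}(\Q_{L,t},\D_{L,t})$\\
    Mediator & $t$ & $H_{A,t}$ & $I_{k-1}\one\{A_t=a^\star_t\}$
      & $I_{k-1}\G^\star_{A,t}$
      & $I_{k-1}\one\{\bar M_{t-1}=\bar m_{t-1}\}(\Q_{M,t},\D_{M,t})$\\
    \bottomrule
  \end{tabular}
  \caption{The two chains associated with $\bar m$.}\label{tab:chain}
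\end{table}

Put $H_{K+1}=X$, so that $(H_k,I_k)$ is always a function of
$H_{k+1}$. Write $\E_k=\E(\,\cdot\mid H_k)$ and $\g_k=\E_kI_k$. In both
chains $\Q_{K+1}=\D_{K+1}=I_KU$, and
\begin{equation}\label{eq:chain}
  \G_k=I_k/\g_k,\qquad \Q_k=\E_k(\G_k\Q_{k+1}),\qquad
  \D_k=\G_k\D_{k+1}+(1-\G_k)\Q_k.
\end{equation}
Call a chain \textit{positive} if $\g_k>0$ almost surely on
$\{I_{k-1}=1\}$ for all $k$, that is, if $\E_k\G_k=I_{k-1}$. Under
\ref{ass:pos}, all mediator chains are positive, and so are the
outcome chains with $\lambda(\bar m)>0$ (see \S\ref{sup:aux}).

Now take any functions $\hat\g_k>0$ and $\hat\Q_k\in L_2(\P)$ of
$H_k$, with $\hat\Q_k=0$ on $\{I_{k-1}=0\}$. Set $\hat\D_{K+1}=I_KU$ and
\[\hat\G_k=I_k/\hat\g_k,\qquad
  \check\Q_k=\E_k(\G_k\hat\D_{k+1}),\qquad
  \hat\D_k=\hat\G_k\hat\D_{k+1}+(1-\hat\G_k)\hat\Q_k.\]
Subtracting the recursion for $\D_k$ from that for $\hat\D_k$ shows
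that $\Delta_k=\hat\D_k-\D_k$ satisfies $\Delta_{K+1}=0$ and
\begin{equation}\label{eq:key}
  \Delta_k=\hat\G_k\Delta_{k+1}+(1-\hat\G_k)(\hat\Q_k-\Q_k)
  +(\hat\G_k-\G_k)(\D_{k+1}-\Q_k).
\end{equation}
The two bounds below come from taking the norm and the conditional
mean of this identity.

\begin{lemma}[One-step error bounds]\label{lemma:step}
  Suppose that $U\in L_2(\P)$, and that $\G_k,\hat\G_k\le c$ for all
  $k$, where $c\ge1$. Then
  \begin{equation}\label{eq:norm}
    \|\Delta_k\|\le2c^2\|\Delta_{k+1}\|+c\|\hat\Q_k-\check\Q_k\|
    +\|(\hat\G_k-\G_k)(\D_{k+1}-\Q_k)\|.
  \end{equation}
  If the chain is positive, then also
  \begin{equation}\label{eq:bias}
    \|\E_k\Delta_k\|_1\le c\|\E_{k+1}\Delta_{k+1}\|_1
    +\|\hat\G_k-\G_k\|\,\|\hat\Q_k-\check\Q_k\|.
  \end{equation}
\end{lemma}

The pseudo-outcomes at the first step also determine the efficiency
bound.

\begin{theorem}[Efficient influence function]\label{theo:eif}
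  Assume \ref{ass:pos}, and let
  \[\IF=\sum_{\bar m}\big[\{\D_{Z,1}(\bar m)-\varphi(\bar m)\}
    \lambda(\bar m)+\{\D_{M,1}(\bar m)-\lambda(\bar m)\}
    \varphi(\bar m)\big].\]
  Whenever $\IF$ has finite variance, it is the EIF of $\theta$ in the
  non-parametric model.
\end{theorem}

\section{Efficiency of the sequential doubly robust
  estimator}\label{sec:est}

In this section $\E Y^2<\infty$. Split the sample at random into a
fixed number of folds $\mathcal P_1,\ldots,\mathcal P_V$, with sizes
satisfying $n_v/n\to1/V$. Let $\P_{n,v}$ be the empirical distribution
of $\mathcal P_v$, and let $\mathcal T_v$ be the rest of the sample.
For each $v$, estimate $\g_{A,t}$ and $\g_{M,t}$ from $\mathcal T_v$.
Then work backwards in time, alternately regressing the current
pseudo-outcome in $\mathcal T_v$ and forming the next one from
\eqref{eq:D} with the fitted functions. The square-integrable fits
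$\hat\Q_{L,t},\hat\Q_{Z,t},\hat\Q_{M,t}$ thus aim at
\begin{align*}
  \check\Q_{L,t}&=\E[\hat\D_{Z,t+1}\mid M_t=m_t,H_{M,t}],\\
  \check\Q_{Z,t}&=\E[\hat\D_{L,t}\mid A_t=a'_t,H_{A,t}],\\
  \check\Q_{M,t}&=\E[\one\{M_t=m_t\}\hat\D_{M,t+1}\mid
                  A_t=a^\star_t,H_{A,t}].
\end{align*}
Any regression method is allowed, including the pooling over $\bar m$
that DWR propose. Showing the fold as a superscript, the estimator is
\[\hat\theta=\sum_{\bar m}\hat\varphi(\bar m)\hat\lambda(\bar m),\quad
  \hat\varphi(\bar m)=\frac1V\sum_v\P_{n,v}\hat\D^{(v)}_{Z,1}(\bar m),
  \quad
  \hat\lambda(\bar m)=\frac1V\sum_v\P_{n,v}\hat\D^{(v)}_{M,1}(\bar m).\]
Here $m_t$ ranges over the support of $M_t$, which equals the set of
observed values with probability tending to one. Conditions on the
fits apply to every $v$ and $\bar m$.

\begin{assumption}[Regularity of the fits]\label{ass:fit}
  (i) The fits evaluated on $\mathcal P_v$ depend on the data only
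  through $\mathcal T_v$. (ii) With probability tending to one, the
  estimated weights are bounded by a fixed constant.
\end{assumption}

At each time $t$ there are three pairs of errors:
\begin{equation}\label{eq:pairs}
  \begin{gathered}
    \big(\|\hat\G'_{A,t}-\G'_{A,t}\|,\
    \|\hat\Q_{Z,t}-\check\Q_{Z,t}\|\big),\qquad
    \big(\|\hat\G_{M,t}-\G_{M,t}\|,\
    \|\hat\Q_{L,t}-\check\Q_{L,t}\|\big),\\
    \big(\|\hat\G^\star_{A,t}-\G^\star_{A,t}\|,\
    \|\hat\Q_{M,t}-\check\Q_{M,t}\|\big).
  \end{gathered}
\end{equation}

\begin{lemma}[Sequential double robustness]\label{lemma:dr}
  Assume \ref{ass:pos} and \ref{ass:fit}. Suppose that the true
  weights are bounded and the fitted regressions have norms $O_P(1)$.
  If one error in each pair in \eqref{eq:pairs} is $o_P(1)$, then
  $\hat\theta=\theta+o_P(1)$.
\end{lemma}

\begin{theorem}[Weak convergence]\label{theo:weak}
  Assume \ref{ass:pos} and \ref{ass:fit}, and suppose that the true
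  weights are bounded. Suppose that the two errors in each pair in
  \eqref{eq:pairs} are $o_P(1)$, and that their product is
  $o_P(n^{-1/2})$. Then
  \[\sqrt n(\hat\theta-\theta)=\sqrt n\,\P_n\IF+o_P(1)
    \rightsquigarrow N(0,\sigma^2),\]
  where $\sigma^2=\var(\IF)$ is the efficiency bound.
\end{theorem}

The product rates and the bound on the true weights are conditions
(i)--(iv) in Theorem~3 of DWR. Their statement does not list
\ref{ass:fit} or the consistency of each factor, although the
surrounding text calls for cross-fitting and for consistent
estimation. Examples~\ref{ex:cons}--\ref{ex:leak} show that the
conclusion is false if any one of these conditions is dropped.

Condition \ref{ass:fit}(i) is the usual meaning of cross-fitting, and
is imposed explicitly by \citet[\S5.2]{DWMR26}. The pseudo-code in
Algorithm~2 of DWR departs from it. It takes the pseudo-outcomes in
$\mathcal T_v$ from the fits of the other folds, which were trained on
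data that include $\mathcal P_v$. For that variant the theorem needs
some restriction on the regression methods, and our proof covers it
under a Donsker condition (see the end of \S\ref{sup:weak}).

\section{Illustrative examples}\label{sec:ex}

The examples concern the hypotheses only and play no part in the
proofs. All have $\tau=1$ and no variable $Z_1$, and we drop the time
index.

\begin{example}[Positivity]\label{ex:pos}
  Let $L$ and $A$ be independent Bernoulli$(1/2)$ variables, with
  $M(a)=L$ and $Y(a,m)=\beta\one\{m\ne L\}$. Then \ref{ass:ex} and
  \ref{ass:pos}(i) hold. Each mediator value is possible only on a set
  of histories of probability $1/2$, so the printed condition of DWR
  holds vacuously. But $\theta=\beta/2$, while $\P$ does not depend on
  $\beta$.
\end{example}

In the remaining examples $L,A,M,Y$ are independent and uniform on
$(0,1)$, $\{0,1\}$, $\{0,1\}$ and $\{-1,1\}$, respectively. Take
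$a'=1$ and $a^\star=0$. Then $\Q_L=\Q_Z=\varphi=\theta=0$,
$\lambda=1/2$, $\IF=2AY$ and $\sigma^2=2$. Fits that are not mentioned
equal the truth. In each example all error products are zero, so the
four printed conditions of DWR hold.

\begin{example}[Consistency of each factor]\label{ex:cons}
  If $\hat\Q_Z=1$, then $\hat\D_Z=\D_Z+1-2A$ and
  $\sqrt n\,\hat\theta\rightsquigarrow N(0,3)$. If instead
  $\hat\g_A(1\mid\cdot)=1/4$, then $\hat\D_Z=2\D_Z$ and
  $\sqrt n\,\hat\theta\rightsquigarrow N(0,8)$.
\end{example}

\begin{example}[Bounded estimated weights]\label{ex:bound}
  Let $\hat\g_A(1\mid\cdot)=\hat\g_M(1\mid\cdot)=n^{-1/3}$ on
  $\{L<1/n\}$. The weight errors are $O(n^{-1/6})$ and the regression
  errors are zero. With probability tending to $e^{-1/4}/4$, exactly
  one unit has $L<1/n$ and $A=M=1$. Its contribution to $\hat\theta$
  has exact order $n^{-1/3}$, and the others contribute
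  $O_P(n^{-1/2})$. Hence $\sqrt n\,\hat\theta$ is not tight.
\end{example}

\begin{example}[Independence of the fits]\label{ex:leak}
  Run the pseudo-code of DWR literally. Let the method for $\Q_L$
  return a constant in $(0,1/n)$ whose digits encode the values of $L$
  in its training sample. The pseudo-outcome $\hat\D_L(m)$ equals this
  constant in the pooled rows with $m\ne M$. The method for $\Q_Z$ in
  fold $v$ receives such rows from a fold $v'\ne v$, with probability
  tending to one. Let it decode the values of $L$ in
  $\mathcal T_{v'}\supseteq\mathcal P_v$ and return the indicator of
  this finite set. All errors in \eqref{eq:pairs} are then at most
  $1/n$. Yet $\hat\Q_Z=1$ throughout $\mathcal P_v$, so the limit is
  $N(0,3)$, as in Example~\ref{ex:cons}.
\end{example}

\section{Discussion}

The proof is short because of one cancellation. The regression error
$\hat\Q_k-\Q_k$ is the sum of an inherited part $\check\Q_k-\Q_k$ and
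a new part $\hat\Q_k-\check\Q_k$. In the conditional mean of
\eqref{eq:key}, the inherited part occurs twice, with coefficients
$\g_k/\hat\g_k$ and $1-\g_k/\hat\g_k$. These add to one, whatever the
estimated weight. Only the new part is multiplied by a weight error,
which is why the rate conditions never mix two time points.

The argument needs no bound on the outcome or on the fitted
regressions. It applies to any functional with the structure
\eqref{eq:chain}, including the g-formula for a deterministic dynamic
regime. Like the original result, it is limited to fixed $\tau$ and to
mediators with finitely many values.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary materials\end{center}

\section{Auxiliary results}\label{sup:aux}

Let $\W_k=\G_1\cdots\G_k$, with $\W_0=1$ and $\W=\W_K$. In a positive
chain, $\E\W_k=\E(\W_{k-1}I_{k-1})=\E\W_{k-1}$, so $\E\W=1$. Factor
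$\p$ in time order, and let $\mathsf q$ be the probability density
obtained by replacing the factor of each intervened variable with a
point mass at its assigned value. Then $\W\p=\mathsf q$ where all
$\g_k>0$, and $\W\p=0\le\mathsf q$ elsewhere. Both functions integrate
to one, so they agree almost everywhere. By definition
$\psi=\int U\mathsf q\dd\nu$, and therefore
\begin{equation}\label{eq:ipw}
  \psi=\E(\W U).
\end{equation}
In the mediator chain this shows that $\lambda(\bar m)>0$ if and only
if $\P(\bar A=\bar a^\star,\bar M=\bar m)>0$. By \ref{ass:pos}(ii), the
outcome chain is positive for these $\bar m$.

Now consider any chain with $\E|\W U|<\infty$. Since $\Q_k=0$ where
$\g_k=0$, we have $\E_k\{(1-\G_k)\Q_k\}=0$. Applying the tower rule to
\eqref{eq:chain} for $k=K,\ldots,1$ gives
\begin{equation}\label{eq:tower}
  \E_k\D_k=\E_k(\G_k\D_{k+1})=\Q_k,\qquad \E_k(\W U)=\W_{k-1}\Q_k.
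\end{equation}
(The terms are integrable because $\G_j\ge I_j$, so that
$\E|\G_k\Q_{k+1}|\le\E|\W_k\Q_{k+1}|\le\E|\W U|$.) Unrolling the
recursion for $\D_1$ now yields
\begin{equation}\label{eq:aipw}
  \D_1=\W U+\sum_{k=1}^K(1-\G_k)\E_k(\W U),\qquad \E\D_1=\E(\W U).
\end{equation}
In particular, $\D_{M,1}(\bar m)=0$ almost surely if
$\lambda(\bar m)=0$.

\section{Identification (Theorem~\ref{theo:iden})}

\begin{proof}
  Let $U^\circ$ be $Y(\bar a',\bar m)$ in the outcome chain and
  $\one\{\bar M(\bar a^\star)=\bar m\}$ in the mediator chain. By
  \ref{ass:ex}, $I_k\indep U^\circ\mid H_k$ on $\{I_{k-1}=1\}$. For
  the mediator chain, this uses that
  $\bar M_{k-1}(\bar a^\star)=\bar M_{k-1}$ is a function of $H_k$ on
  that event. So in a positive chain, for any $f\ge0$,
  \[\E\{\W_kf(U^\circ)\}=\E\{\W_{k-1}\,\E_k(\G_k)\,\E_kf(U^\circ)\}
    =\E\{\W_{k-1}f(U^\circ)\}.\]
  Since $U=U^\circ$ where $\W\ne0$, we get
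  $\E\{\W f(U)\}=\E f(U^\circ)$. Take $f$ to be the positive and the
  negative part, and use \eqref{eq:ipw}. This gives
  $\lambda(\bar m)=\P(\bar J=\bar m)$, and
  $\varphi(\bar m)=\E Y(\bar a',\bar m)$ when $\lambda(\bar m)>0$.
  Conditioning on the independent draw $\bar J$ completes the proof.
\end{proof}

\section{One-step error bounds (Lemma~\ref{lemma:step})}

\begin{proof}
  Write $\hat\Q_k-\Q_k=d+e$, where $e=\hat\Q_k-\check\Q_k$ and, by
  \eqref{eq:tower},
  \[d=\check\Q_k-\Q_k=\E_k(\G_k\Delta_{k+1})
    =\E_k(\G_k\,\E_{k+1}\Delta_{k+1}).\]
  Thus $\|d\|\le c\|\Delta_{k+1}\|$ and
  $\|d\|_1\le c\|\E_{k+1}\Delta_{k+1}\|_1$. Since $|1-\hat\G_k|\le c$,
  the triangle inequality in \eqref{eq:key} gives \eqref{eq:norm}.

  Let $\rho=\g_k/\hat\g_k$, so that $\hat\G_k=\rho\G_k$ and
  $\E_k\hat\G_k=\rho$. The last term of \eqref{eq:key} equals
  $(\rho-1)(\D_k-\Q_k)$, which has conditional mean zero by
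  \eqref{eq:tower}. Hence
  \[\E_k\Delta_k=\rho d+(1-\rho)(d+e)=d+(1-\rho)e.\]
  In a positive chain $\E_k(\G_ke)=I_{k-1}e=e$, so
  $(1-\rho)e=\E_k\{(\G_k-\hat\G_k)e\}$. The Cauchy--Schwarz inequality
  gives \eqref{eq:bias}.
\end{proof}

\section{Efficient influence function (Theorem~\ref{theo:eif})}

\begin{proof}
  Take the submodels $\mathrm d\P_\epsilon=(1+\epsilon s)\dd\P$, with
  $s$ bounded and $\E s=0$. Their scores are dense in the mean-zero
  subspace of $L_2(\P)$, which is the tangent space of the model. As
  $\E\,\IF=0$ by \eqref{eq:ipw} and \eqref{eq:aipw}, it suffices to
  show that $\theta(\P_\epsilon)$ has derivative $\E(\IF s)$ at zero.

  For small $\epsilon$, the laws $\P_\epsilon$ and $\P$ have the same
  null sets, so positivity and the set
  $\{\bar m:\lambda(\bar m)>0\}$ are unchanged. Under $\P_\epsilon$,
  $\g_k$ becomes $\E_k\{I_k(1+\epsilon s)\}/(1+\epsilon\E_ks)$. In a
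  positive chain, \eqref{eq:ipw} therefore reads
  \[\psi(\P_\epsilon)=\E\Big[\W U(1+\epsilon s)\prod_{k=1}^K
    \frac{1+\epsilon\E_ks}{1+\epsilon\E_k(\G_ks)}\Big].\]
  Both $|\E_ks|$ and $|\E_k(\G_ks)|$ are at most $\sup|s|$, so we may
  differentiate under the expectation. The derivative at zero is
  \[\E(\W Us)+\sum_k\E\big[\W U\,\E_k\{(1-\G_k)s\}\big]=\E(\D_1s),\]
  where we moved each $\E_k$ onto $\W U$ and used \eqref{eq:aipw}. The
  product rule applied to $\sum_{\bar m}\varphi(\bar m)\lambda(\bar m)$
  gives $\E(\IF s)$.
\end{proof}

\section{Weak convergence (Theorem~\ref{theo:weak} and
  Lemma~\ref{lemma:dr})}\label{sup:weak}

Fix a chain and a fold $v$, and translate the fits into chain notation
by Table~\ref{tab:chain}. This only multiplies the errors by
indicators, so the conditions on \eqref{eq:pairs} carry over to
$\|\hat\G_k-\G_k\|$ and $\|\hat\Q_k-\check\Q_k\|$. With probability
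tending to one, all weights are bounded by a constant $c\ge1$, and we
work on this event. By \ref{ass:fit}(i), $\P_{n,v}\Delta_1$ is an
average of i.i.d.\ terms given $\mathcal T_v$, so
\begin{equation}\label{eq:mse}
  \E\{(\P_{n,v}\Delta_1)^2\mid\mathcal T_v\}
  \le\|\E_1\Delta_1\|_1^2+\|\Delta_1\|^2/n_v.
\end{equation}
Let $\hat\psi$ denote $\hat\varphi(\bar m)$ or $\hat\lambda(\bar m)$,
according to the chain.

\begin{proof}[Proof of Theorem~\ref{theo:weak}]
  The function $R=\D_{k+1}-\Q_k$ is square integrable and does not
  depend on $n$. For every $B>0$,
  \[\|(\hat\G_k-\G_k)R\|\le B\|\hat\G_k-\G_k\|+c\|R\one\{|R|>B\}\|,\]
  so the last term of \eqref{eq:norm} is $o_P(1)$. Starting from
  $\Delta_{K+1}=0$, Lemma~\ref{lemma:step} gives, for $k=K,\ldots,1$,
  \[\|\Delta_k\|=o_P(1)\quad\text{and, in a positive chain,}\quad
    \|\E_k\Delta_k\|_1=o_P(n^{-1/2}).\]
  In a positive chain, \eqref{eq:mse} and the conditional Markov
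  inequality then give $\P_{n,v}\Delta_1=o_P(n^{-1/2})$. Also
  $\P\D_1=\psi$, $(\P_{n,v}-\P)\D_1=O_P(n^{-1/2})$ and $n_v/n\to1/V$.
  Averaging over the folds,
  \begin{equation}\label{eq:lin}
    \hat\psi-\psi=\P_n(\D_1-\psi)+o_P(n^{-1/2}).
  \end{equation}

  If $\lambda(\bar m)>0$, then \eqref{eq:lin} holds for both chains,
  and
  \[\hat\varphi\hat\lambda-\varphi\lambda
    =(\hat\varphi-\varphi)\lambda+(\hat\lambda-\lambda)\varphi
    +O_P(n^{-1}).\]
  If $\lambda(\bar m)=0$, then $\D_{M,1}=0$, so
  $\hat\lambda=o_P(n^{-1/2})$ by \eqref{eq:lin}. In the outcome chain
  $\|\hat\D_1\|=O_P(1)$, so $\hat\varphi=O_P(1)$ and the term
  $\hat\varphi\hat\lambda$ is $o_P(n^{-1/2})$. Summing over the
  finitely many $\bar m$ gives
  $\hat\theta-\theta=\P_n\IF+o_P(n^{-1/2})$. As $\IF\in L_2(\P)$, the
  central limit theorem and Theorem~\ref{theo:eif} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:dr}]
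  The recursion for $\hat\D_k$ gives $\|\hat\D_k\|=O_P(1)$, and so
  $\|\check\Q_k\|$, $\|\Delta_1\|$ and $\hat\psi$ are $O_P(1)$ in
  every chain. Each product in \eqref{eq:bias} is therefore $o_P(1)$.
  In a positive chain this gives $\|\E_1\Delta_1\|_1=o_P(1)$, and
  $\hat\psi=\psi+o_P(1)$ follows from \eqref{eq:mse} and the law of
  large numbers. Now sum over $\bar m$.
\end{proof}

Finally, the proof of Theorem~\ref{theo:weak} needs \ref{ass:fit}(i)
only to pass from $\|\Delta_1\|=o_P(1)$ to
$(\P_{n,v}-\P)\Delta_1=o_P(n^{-1/2})$. The same implication holds,
without independence, for random functions that lie in a fixed
$\P$-Donsker class with probability tending to one
\citep[Lemma~19.24]{vdV98}. This condition on $\hat\D_1$ can therefore
replace \ref{ass:fit}(i).

\end{document}
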